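# Sleeping Bandits on Feedback Graphs: Minimax Regret via Blind Spots

Claude

*Autonomous unpublished manuscript*

**Abstract**—In many sequential decision tasks the available arms change over time, and playing one arm reveals the losses of others. This paper determines, for every directed feedback graph with self-loops, the minimax regret against the best ranking of the $K$ arms when an adaptive adversary chooses availabilities and losses. Up to logarithmic factors it is $\min\{T,\sqrt{TB}\}$. Here $B$ is the sum, over all arms, of one plus the independence number of the set of arms that the arm does not reveal. An algorithm termed BLEND attains this rate, and improves on the standard guarantee for exponential weights over rankings by a factor of up to $\tilde\Theta(K^{1/4})$. The rate is also shown to be optimal against oblivious adversaries for several basic graphs, including those in which side observations arrive regardless of the arm played. As a consequence, reversing the edges of a feedback graph can change the regret by a polynomial factor, although it preserves the independence number.

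## I. Introduction

Routing, recommendation and channel access all require repeated choices among actions of unknown quality. Two features of these tasks are missing from the classical multi-armed bandit. Arms may be *asleep*, because links fail or items sell out. Playing an arm may also yield *side observations* of other arms. A basic question is how much these observations help when availability is unpredictable.

Without side observations, Kleinberg, Niculescu-Mizil and Sharma [1] proposed competing with the best ranking of the arms. For adversarial availabilities and losses, they proved regret $\Theta(\sqrt{TK\ln K})$ with full information and $\tilde\Theta(K\sqrt T)$ with bandit feedback. Stochastic availability was treated in [2], [3], a per-action benchmark in [4], and computational hardness in [5].

When all arms are awake, side observations are described by a feedback graph, and the regret is $\tilde\Theta(\sqrt{\alpha T})$, where $\alpha$ is the independence number [6]–[8]. For stochastic contextual bandits, other graph quantities are known to enter [9].

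Much less is known when both features are present. The closest work is [10], which runs exponential weights over rankings. It obtains regret $O(\sqrt{T(m+1)K\ln K})$ when all but $m$ arms are observed for free. On a general graph, the same approach with the estimators of [7], [8] gives $\tilde O(\sqrt{\alpha KT})$. The lower bounds of [1], applied to all arms and to a largest independent set, give $\Omega(\sqrt{(K+\alpha^2)T})$. At $\alpha=\sqrt K$ these bounds are a factor $K^{1/4}$ apart. To our knowledge the correct rate has remained undetermined, even for free observations.

We show that neither expression is correct in general, and identify the one that is. The contributions are the following.

**c1)** We introduce a graph parameter $B$ and an algorithm with regret $\tilde O(\sqrt{TB})$.

**c2)** We prove a lower bound $\Omega(\min\{T,\sqrt{TB}\})$ for every graph. This settles the problem up to logarithms for adaptive adversaries.

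**c3)** We prove a lower bound for oblivious adversaries. It matches for free observations, for their edge reversal, and for disjoint cliques.

**Notations:** $c$ and $C$ are positive absolute constants that may change between occurrences; $\tilde O$ and $\tilde\Theta$ hide logarithms of $K$ and $T$; $\mathbb 1$ is the indicator; $p(U)=\sum_{a\in U}p(a)$.

## II. Model and Problem Statement

### A. Preliminaries

*Side observations.* Let $V$ be a set of $K\ge2$ arms and $G$ a known directed graph on $V$. Playing $v$ reveals its out-neighborhood $N(v)$, and we assume $v\in N(v)$. A set is independent if no edge joins two distinct members in either direction. Let $\alpha(U)$ be the size of a largest independent subset of $U$, and $\alpha=\alpha(V)$.

*Protocol.* In each round $t=1,\dots,T$, with $T\ge2$, the adversary chooses a nonempty awake set $S_t\subseteq V$ and losses $\ell_t\in[0,1]^V$. The learner sees $S_t$, plays $A_t\in S_t$, and observes $\ell_t(a)$ for $a\in N(A_t)\cap S_t$. An *adaptive* adversary may use $A_1,\dots,A_{t-1}$, whereas an *oblivious* one may not. Both may randomize.

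*Benchmark.* For a ranking $\sigma$ of $V$, let $\sigma(S)$ be its top arm in $S$. Define

$$\mathrm{Reg}_T(\sigma)=\sum_{t=1}^T\big[\ell_t(A_t)-\ell_t(\sigma(S_t))\big].$$

The minimax regret is $R_T(G)=\inf\sup\max_\sigma\mathbb E[\mathrm{Reg}_T(\sigma)]$, with the infimum over learners and the supremum over adaptive adversaries. Its oblivious counterpart is $R_T^{\rm obl}(G)\le R_T(G)$. Our upper bound will hold even with the maximum inside the expectation.

### B. Blind spots

Call $V\setminus N(v)$ the *blind spot* of $v$, and set

$$\beta_v=1+\alpha\big(V\setminus N(v)\big),\qquad B=\sum_{v\in V}\beta_v .\tag{1}$$

In an undirected graph, $\beta_v$ is the size of a largest independent set containing $v$. In every graph, $\max\{K,\alpha^2\}\le B\le(\alpha+1)K$.

To interpret (1), consider deciding whether $v$ should precede the best of several rivals. If $v$ reveals the rivals, playing $v$ is enough. If they form an independent set in its blind spot, they must be sampled one at a time, which slows the comparison by a factor of up to $\beta_v$. A ranking has to place every arm, so these costs add.

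## III. Learning under Adaptive Adversaries

### A. From rankings to nested rankings

The position of $v$ will be learned at a rate proportional to $1/\beta_v$. Let $J=\lceil\log_2\max_v\beta_v\rceil$, fix $\eta\in(0,1/2]$, and put

$$V_j=\{v:\beta_v>2^{j-1}\},\qquad L_j=V\setminus V_{j+1},\qquad \eta_j=2^{-j}\eta .$$

Thus $V=V_0\supseteq\dots\supseteq V_{J+1}=\emptyset$. Write $\sigma_j$ for the restriction of $\sigma$ to $V_j$.

Given a function $f$ on rankings, let $F_0=f$. For a ranking $\tau$ of $V_{j+1}$, let

$$F_{j+1}(\tau)=-\frac1{\eta_j}\ln\sum_{\tau'}\exp\big(-\eta_jF_j(\tau')\big),\tag{2}$$

where $\tau'$ ranges over the rankings of $V_j$ that extend $\tau$. Then $\Phi(f)=F_{J+1}$ is a number, and

$$q_f(\sigma)=\prod_{j=0}^J\exp\Big(-\eta_j\big[F_j(\sigma_j)-F_{j+1}(\sigma_{j+1})\big]\Big)\tag{3}$$

is a distribution on rankings. Its $j$th factor is the conditional probability of $\sigma_j$ given $\sigma_{j+1}$.

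### B. BLEND for general graphs

Algorithm 1 is termed BLind-spot Exponential weights on NesteD rankings (BLEND). Nested exponential weights appear in [11], chaining under partial feedback in [12], and variance bonuses in [13]. The floor in Step 3 is a variant of implicit exploration [8]. The new ingredients are the hierarchy $V_j$ and the sets $W_j$ below. By convention, $\sigma(\emptyset)$ is a dummy arm with $\hat\ell=1/\bar O=0$.

---

**Algorithm 1: BLEND.** Start with $f\equiv0$. In each round:

1. Observe $S$. Set $q=q_f$ and $p(a)=q\{\sigma:\sigma(S)=a\}$. Let $v^*\in S$ minimize $\beta_v$, and set $j^*=\lceil\log_2\beta_{v^*}\rceil$ and $\gamma=\eta_{j^*}$.
2. Play $A\sim\tilde p$, where $\tilde p(a)=(1-\eta)p(a)+\eta\mathbb 1\{a=v^*\}$.
3. For $a\in S$, compute
$$O(a)=\tilde p\{v:a\in N(v)\},\quad \bar O(a)=\max\{O(a),\gamma\},\quad \hat\ell(a)=\frac{\ell(a)\mathbb 1\{a\in N(A)\}}{\bar O(a)}.$$
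4. Set $W_{j^*-1}=\emptyset$. For $j^*\le j\le J$, set $\pi_j=\tilde p(L_j)$ and
$$W_j=\{a\in S: a\in L_j\text{ or }O(a)<\pi_j/2\}.$$
With $a_j=a_j(\sigma)=\sigma(S\setminus W_{j-1})$ for $j^*\le j\le J+1$, define for $j^*\le j\le J$
$$c_j(\sigma)=\mathbb 1\{a_j\in W_j\}\Big(\frac1{\bar O(a_j)}+\frac1{\bar O(a_{j+1})}\Big).$$
5. Update $f\leftarrow f+g$, where $g(\sigma)=\hat\ell(\sigma(S))-\sum_{j=j^*}^J\eta_jc_j(\sigma)$.

---

An arm of $L_j$ misses fewer than $2^j$ members of any independent set. This forces $\alpha(W_j)=O(2^j)$, however large $\alpha$ is. Level $j$ then faces variance $\tilde O(2^j)$, which its stepsize offsets.

### C. Regret analysis

Let $\lambda=1$ if $G$ is undirected, and $\lambda=1+2\ln(2KT)$ otherwise.

**Theorem 1.** *Let $\eta$ be the point of $[1/T,1/2]$ nearest to $\sqrt{B\ln K/(\lambda(J+1)T)}$. Against every adaptive adversary, BLEND satisfies*

$$\mathbb E\Big[\max_\sigma\mathrm{Reg}_T(\sigma)\Big]\le C\sqrt{\lambda(J+1)\,TB\ln K}.\tag{4}$$

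*Proof:* See Appendix A.

Since $J+1=O(\ln(2\alpha))$, the bound is $\tilde O(\sqrt{TB})$. The next theorem shows that no graph admits a polynomially better one.

**Theorem 2.** *For every $G$ and $T$, $R_T(G)\ge c\min\{T,\sqrt{TB}\}$.*

*Proof:* See Appendix B.

In the proof, the adversary biases one arm by the difference between a hidden bit and its posterior mean, much as the insider conceals trades in Kyle's market model [14]. Every observed loss of a rival is then a fair coin. The same few rivals can therefore be reused against many arms without ever being identified.

**Corollary 1.** *For every feedback graph, $R_T(G)=\tilde\Theta(\min\{T,\sqrt{TB}\})$.*

**Remark 1.** BLEND enumerates all rankings. Polynomial running time should not be expected, because even with full information it would give an efficient learner for DNF formulas [5].

## IV. Learning under Oblivious Adversaries

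An oblivious adversary cannot track the learner's posterior, so its good arm must be hidden by other means. As in the expert-advice lower bounds of [15], [16], the bias of that arm will be an unknown function of the context. Here, however, a ranking must be able to exploit the function. It must also hide polynomially many bits from a learner who sees the context before deciding which arm to test.

### A. Hiding an arm behind its predecessors

Let $I$ be an independent set of size $m$. Let $F$ be a set disjoint from $I$ with $N(v)\cap I=\emptyset$ for all $v\in F$, and put $n=m+|F|$. For large $m$, set

$$w=\lfloor m/20\rfloor,\qquad d=\lfloor n/(20w)\rfloor,\qquad r=1/(2d).$$

Take $2w$ arms of $I$ as *candidates*. From the rest of $I\cup F$, take eight groups of $2wd$ *gates* and $w$ batches of $2d$ *literals*. The literals of a batch are named $(l,\xi)$ with $l\le d$ and $\xi=\pm1$. Among these arms, a candidate is revealed only by itself.

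The adversary draws, uniformly and independently, an order $s_1,\dots,s_{2w}$ of the candidates, a label in $\{1,\dots,2w\}$ for each gate, and vectors $z^1,\dots,z^w\in\{\pm1\}^d$. There are $w$ phases of $T_0=\lfloor T/w\rfloor$ rounds, and one candidate retires per phase as in [1]. Leftover rounds have zero losses. In each round of phase $i$, the awake arms are:

- the candidates $s_i,\dots,s_{2w}$;
- a fresh set $x$ containing each gate of label at least $i$ independently with probability $r$;
- two fresh independent uniform literals $(l_1,\xi_1),(l_2,\xi_2)$ of batch $i$.

Let $u$ be the set of gates with label $i$, let $u_k$ be its part in group $k$, and let $z=z^i$. Define

$$\psi_u(x)=\prod_{k=1}^8\Big(\mathbb 1\{x\cap u_k=\emptyset\}-(1-r)^{|u_k|}\Big),\qquad \chi_z=\xi_1z_{l_1}\xi_2z_{l_2}.\tag{5}$$

Gates and literals have loss $1/2$. Each candidate has loss $(1-y)/2$ for its own fresh random sign $y$. The sign of $s_i$ has mean $\epsilon\psi_u(x)\chi_z$, and the others have mean zero.

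The target ranking $\sigma^\star$ lists, for $i=1,\dots,w$ in turn, the gates with label $i$, the literals $(l,-z^i_l)$ of batch $i$, and then $s_i$. All other arms come last.

### B. Performance limits

The two factors in (5) have separate roles. Averaging over $u$ leaves only a polynomially small fraction of the signal predictable. The factor $\chi_z$ then prevents reliable detection of that remainder.

**Theorem 3.** *For any $I$ and $F$ as above with $m\ge2$,*

$$R_T^{\rm obl}(G)\ge c\min\Big\{T,\sqrt{Tm(m+|F|)\ln m}\Big\}.$$

*Proof:* See Appendix C.

Each arm of $F$ thus contributes as much to the bound as an arm of $I$, although its loss is a known constant.

## V. Case Studies

Let $2\le m<K$. Each graph in Table I has independence number $m$.

**Table I: Three feedback structures**

| Graph | Feedback | $B$ |
|---|---|---|
| Cliques | $m$ disjoint cliques of any sizes | $mK$ |
| Free observations | $K-m$ arms are revealed by every arm, the rest only by themselves | $(m+1)K-m$ |
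| Monitors | $K-m$ arms reveal every arm, the rest only themselves | $K-m+m^2$ |

**Corollary 2.** *For each graph in Table I, both $R_T$ and $R_T^{\rm obl}$ are $\tilde\Theta(\min\{T,\sqrt{TB}\})$.*

*Proof:* Theorem 1 gives the upper bounds. Lemma 4 in Appendix B gives the lower bounds when $m<4$, so let $m\ge4$ and apply Theorem 3. For cliques, take for $I$ one arm from each of the $\lfloor m/2\rfloor$ smallest cliques, and for $F$ all the other cliques. For free observations, take for $F$ the $K-m$ free arms and for $I$ the rest. For monitors, take for $I$ the $m$ non-monitors and $F=\emptyset$, and combine with Lemma 4. ∎

For free observations, Theorem 3 matches the upper bound of [10] up to a constant once $m\ge K^{\Omega(1)}$. The last two graphs are edge reversals of each other. At $m=\lceil\sqrt K\rceil$ and $T\ge K^{3/2}$, their regrets are $\tilde\Theta(K^{3/4}\sqrt T)$ and $\tilde\Theta(K^{1/2}\sqrt T)$. Each of the two earlier general bounds is therefore polynomially loose on one of them.

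## VI. Conclusions

The regret of sleeping bandits with side observations is governed by the blind spots of the individual arms, and is not determined by the independence number. Against adaptive adversaries, the rate $\min\{T,\sqrt{TB}\}$ was established up to logarithms for every graph with self-loops. Against oblivious adversaries, the upper bound holds for every graph, and it was matched on the families of Table I. We have not determined whether it is tight for oblivious adversaries on all graphs, nor the exact logarithmic factors.

## Appendix

### A. Proof of Theorem 1

If the unclipped value of $\eta$ lies outside $[1/T,1/2]$, the square root in (4) is at least $T/2$ and the claim is trivial. Assume otherwise, so that $\gamma\ge1/(2KT)$. Let $\mathbb E_t$ average over the action in round $t$, and let $\mathbb E_q$ average over $\sigma\sim q$. We use throughout

$$p\le2\tilde p,\qquad 0\le\hat\ell\le1/\gamma,\qquad\mathbb E_t\hat\ell(a)\le\ell(a),\qquad \mathbb E_t\hat\ell(a)^2\le1/\bar O(a).$$

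The first lemma is a version of the graph inequalities in [6]–[8].

**Lemma 1.** *For $U\subseteq S$, $Q(U):=\sum_{a\in U}p(a)/\bar O(a)\le2\lambda\alpha(U)$.*

*Proof:* Discard the arms with $\tilde p(a)=0$ and assume $U\neq\emptyset$. It suffices to show that $\sum_{a\in U}\tilde p(a)/\bar O(a)\le\lambda\alpha(U)$.

If $G$ is undirected, give each $a\in U$ an independent exponential clock of rate $\tilde p(a)$. The arms that ring before all their other neighbors in $U$ form an independent set. It contains $a$ with probability at least $\tilde p(a)/O(a)$, which proves the claim.

If $G$ is directed, let $U_\zeta=\{a\in U:O(a)\le\zeta\}$. For nonempty $X\subseteq U_\zeta$, exchanging sums gives $\sum_{a\in X}\tilde p(a)\tilde p(N(a)\cap X)\le\zeta\tilde p(X)$. Hence some $a\in X$ has in- and out-neighbors in $X$ of total weight at most $2\zeta$. Select it, delete these neighbors, and repeat. The selected arms are independent, so $\tilde p(U_\zeta)\le2\zeta\alpha(U)$. Therefore

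$$\sum_{a\in U}\frac{\tilde p(a)}{\bar O(a)}=\tilde p(U)+\int_\gamma^1\frac{\tilde p(U_\zeta)}{\zeta^2}\,d\zeta\le1+2\alpha(U)\ln\frac1\gamma\le\lambda\alpha(U).\qquad∎$$

**Lemma 2.** *For $j^*\le j\le J$, both $\mathbb E_qc_j$ and $\mathbb E_t\mathbb E_q\big(\hat\ell(\sigma(S))-\hat\ell(a_{j+1})\big)^2$ are at most $30\lambda2^j$.*

*Proof:* By (1), $\alpha(L_j)\le2^j$. Let $X$ be an independent set of arms with $O(a)<\pi_j/2$. Each of them is missed by arms of $L_j$ of total weight at least $\pi_j/2$, so

$$|X|\,\pi_j/2\le\sum_{v\in L_j}\tilde p(v)\,|X\setminus N(v)|\le2^j\pi_j .$$

Since $v^*\in L_j$, we have $\pi_j\ge\eta\ge\gamma$. It follows that $\alpha(W_j)\le3\cdot2^j$ and $Q(W_j)\le6\lambda2^j$. Moreover, $\bar O(a)\le\pi_j$ on $W_j\setminus L_j$, and $p(L_j)\le2\pi_j$. Thus

$$p(W_j)/\pi_j\le2+Q(W_j)\le8\lambda2^j .\tag{6}$$

The sets $W_j$ increase with $j$, and $1/\bar O(a_{j+1})\le2/\pi_j$ by definition. If $\sigma(S)\notin W_j$, then $a_j=a_{j+1}=\sigma(S)$ and both integrands vanish. So the second quantity is at most $Q(W_j)+2p(W_j)/\pi_j\le22\lambda2^j$.

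The same bound covers $\mathbb E_qc_j$, apart from the term $1/\bar O(a_j)$ on the event $a_j\ne\sigma(S)$. That event requires $j>j^*$ and $\sigma(S)\in W_{j-1}$. By (6), it contributes at most $2p(W_{j-1})/\pi_{j-1}\le8\lambda2^j$. ∎

**Lemma 3.** *Let $\omega_j$ be the largest difference of $g$ between rankings with the same $\sigma_{j+1}$, and suppose $\sum_j\eta_j\omega_j\le6$. For any functions $b_j$ of $\sigma_{j+1}$, with $q=q_f$,*

$$\Phi(f+g)-\Phi(f)\ge\mathbb E_qg-\frac{e^6}2\sum_{j=0}^J\eta_j\mathbb E_q(g-b_j)^2 .$$

*Proof:* Apply (2) to $f+sg$ for $s\in[0,1]$. Primes denote derivatives in $s$, and moments are under $q_{f+sg}$. Differentiation gives

$$F_{j+1}'=\mathbb E[F_j'\mid\sigma_{j+1}],\qquad F_{j+1}''=\mathbb E[F_j''\mid\sigma_{j+1}]-\eta_j\mathrm{Var}(F_j'\mid\sigma_{j+1}).$$

Hence $F_j'=\mathbb E[g\mid\sigma_j]$ and $\Phi'=\mathbb Eg$. Also

$$-\Phi''\le\sum_j\eta_j\mathbb E\,\mathrm{Var}(g\mid\sigma_{j+1})\le\sum_j\eta_j\mathbb E(g-b_j)^2 .$$

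The map (2) is monotone and commutes with adding constants. So the changes in $F_j(\sigma_j)$ and in $F_{j+1}(\sigma_{j+1})$ both lie between the minimum and maximum of $sg$ over extensions of $\sigma_{j+1}$. By (3), $q_{f+sg}\le e^6q_f$. Taylor's formula completes the proof. ∎

We now prove the theorem. Since $\sum_j2^j|V_j|\le4B$,

$$D:=\sum_{j=0}^J\frac{\ln(|V_j|!)}{\eta_j}\le\frac{4B\ln K}\eta .$$

Split $\mathrm{Reg}_T(\sigma)$ as

$$\sum_t\big[\ell_t(A_t)-\mathbb E_{q_t}g_t\big]+\sum_t\big[\mathbb E_{q_t}g_t-g_t(\sigma)\big]+\sum_t\big[g_t(\sigma)-\ell_t(\sigma(S_t))\big].$$

*First sum.* Exploration costs at most $\eta$ per round. The estimator is unbiased outside $U=\{a\in S:O(a)<\gamma\}$, and $U$ lies in the blind spot of $v^*$. The bias is thus at most $p(U)=\gamma Q(U)\le2\lambda\gamma2^{j^*}=2\lambda\eta$. By Lemma 2, the bonus $\sum_j\eta_jc_j$ has mean at most $30\lambda(J+1)\eta$. The first sum therefore has expectation at most $C\lambda(J+1)\eta T$.

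*Second sum.* We have $S\subseteq V_{j^*}$ and $S\setminus W_{j-1}\subseteq V_j$. So $a_j$ and $c_j$ are functions of $\sigma_j$, and $g$ is a function of $\sigma_{j^*}$. Because $\sum_{j\ge j^*}\eta_j\le2\gamma$, the bonus lies in $[0,4]$. Hence $\omega_j=0$ for $j<j^*$, and $\sum_j\eta_j\omega_j\le2\gamma(1/\gamma+4)\le6$.

Apply Lemma 3 with $b_j=g$ for $j<j^*$ and $b_j=\hat\ell(a_{j+1})$ otherwise. Lemma 2 gives $\mathbb E_t\mathbb E_q(g-b_j)^2\le60\lambda2^j+32$. Now telescope, using $\Phi(f)\le\min f$ and $\Phi(0)\ge-D$. The expected maximum of the second sum is at most $D+C\lambda(J+1)\eta T$.

*Third sum.* Put $\Delta_j=\hat\ell(a_j)-\hat\ell(a_{j+1})$ for $j\ge j^*$, and $\Delta_j=c_j=0$ for $j<j^*$. Since $W_J=S$, we have $\sum_j\Delta_j=\hat\ell(\sigma(S))$. The third sum is therefore at most $\sum_jZ_j(\sigma_j)$, where

$$Z_j=\sum_t\big(\Delta_{t,j}-\mathbb E_t\Delta_{t,j}-\eta_jc_{t,j}\big).$$

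Here $\eta_j|\Delta_j|\le1$. Also $\mathbb E_t\Delta_j^2\le c_j$, because $\Delta_j=0$ unless $a_j\in W_j$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbb E\exp(\eta_jZ_j(\tau))\le1$ for each ranking $\tau$ of $V_j$. By Jensen's inequality, $\mathbb E\max_\tau Z_j(\tau)\le\ln(|V_j|!)/\eta_j$. So the third sum has expected maximum at most $D$.

The total is at most $8B\ln K/\eta+C\lambda(J+1)\eta T$, which gives (4). ∎

### B. Proof of Theorem 2

We first record a standard full-information bound.

**Lemma 4.** *For every graph, $R_T^{\rm obl}(G)\ge c\min\{T,\sqrt{KT}\}$.*

*Proof:* Take $P=\min\{T,\lfloor K/2\rfloor\}$ disjoint pairs of arms. Wake each pair alone for $\lfloor T/P\rfloor$ rounds, with losses $(0,1)$ or $(1,0)$ chosen by fair coins. Any learner has mean loss $1/2$ in these rounds. One ranking selects the better arm of every pair, and by Khintchine's inequality it gains at least $c\sqrt{\lfloor T/P\rfloor}$ per pair in expectation. Some fixed loss table attains this average. ∎

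It remains to prove the theorem with $B-K>0$ in place of $B$. For each $v$, choose an independent set $I_v$ of size $\beta_v-1$ in its blind spot. Split $V$ uniformly at random into $X$ and $Y$, and put $m_v=|I_v\cap Y|$. The sum $\Gamma=\sum_{v\in X}m_v$ has mean $(B-K)/4$. Fix a split for which it is at least this large. Let $h=\max\{1,\lfloor T/\Gamma\rfloor\}$ and $\epsilon=1/(2\sqrt h)$.

Draw a uniform order of $Y$ and independent fair bits $b_v$ for $v\in X$. The ranking $\sigma^\star$ lists the arms with $b_v=0$, then $Y$ in the drawn order, then the arms with $b_v=1$.

Each $v\in X$ with $m_v\ge1$ receives a phase of $hm_v$ rounds with awake set $\{v\}\cup(I_v\cap Y)$. The schedule is cut at time $T$, or padded with zero losses. Let $s$ be the top arm of $I_v\cap Y$. Arm $v$ has loss $1/2$. Every other awake arm has loss $(1-y)/2$ for its own fresh sign $y$. All signs are fair except that of $s$, whose mean is

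$$2\epsilon\,(b_v-\hat b).$$

The number $\hat b$ starts the phase at $1/2$. Whenever the learner plays $s$ and sees $y$, it is replaced by $\hat b+2\epsilon y\hat b(1-\hat b)$. This uses only past actions, so the adversary is admissible.

Condition on the order of $Y$. During the phase, an arm of $I_v\cap Y$ is observed only when played. Suppose $\hat b$ is the posterior probability that $b_v=1$ given the learner's history. Then the next sign of $s$ is fair given that history, and the update is Bayes' rule. By induction, both statements hold throughout.

Every observed sign is therefore fair, which has two consequences. The learner's expected loss is $1/2$ in each round of a phase. Also, the law of its history does not depend on the order of $Y$. So $s$ is uniform on $I_v\cap Y$ and independent of the history, and it is played at most $h$ times in expectation during the phase.

The martingale $\hat b$ moves by at most $\epsilon/2$ per play of $s$. At every round of the phase,

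$$\mathbb E[\hat b(1-\hat b)]=\tfrac14-\mathbb E(\hat b-\tfrac12)^2\ge\tfrac14-\tfrac{\epsilon^2h}4=\tfrac3{16}.$$

The ranking $\sigma^\star$ plays $s$ if $b_v=1$, and $v$ otherwise. Its expected advantage over $1/2$ is $\epsilon\,\mathbb E[b_v(b_v-\hat b)]=\epsilon\,\mathbb E[\hat b(1-\hat b)]$. Hence

$$\mathbb E\,\mathrm{Reg}_T(\sigma^\star)\ge\tfrac3{16}\,\epsilon\min\{T,h\Gamma\}\ge c\min\{T,\sqrt{T\Gamma}\}.$$

Fixing an order and bits that attain this average completes the proof. ∎

### C. Proof of Theorem 3

Lemma 4 covers bounded $m$, so we may assume that $w$ exceeds any given absolute constant. Note that $w\ge m/40$ and $wd\ge n/40$. It suffices to prove

$$R_T^{\rm obl}\ge c\sqrt{Tw^2d\ln w}\qquad\text{for }T\ge T_1:=\lceil8w^2d\ln w\rceil .\tag{7}$$

Indeed, for $T<T_1$, restarting a learner gives $R^{\rm obl}_{T_1}\le\lceil T_1/T\rceil R^{\rm obl}_T$, and (7) then implies $R_T^{\rm obl}\ge cT$.

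For absolute constants $\delta,\kappa\in(0,1)$ chosen below, set

$$M=\lceil T_0/(\delta w)\rceil,\qquad\epsilon^2=\kappa d\ln w/M .$$

Then $M\le T_0\le wM$, $rM\ge2\ln w$ and $\epsilon\le1/2$.

Fix a phase $i$. Condition on the learner's random seed, on all earlier phases, on $s_1,\dots,s_{i-1}$, and on which gates carry each label below $i$. Then $s_i$, $z$, $u$ and the awake sets of the phase are independent. The arm $s_i$ is uniform on more than $w$ candidates. Each remaining gate lies in $u$ independently with probability $\theta=1/(2w-i+1)\le1/w$.

For the next two lemmas, also fix $s_i=s$ and suppose that the learner plays $s$ at most $M$ times. Let $P_z$ be the law given $z$, with $u$ averaged out. Let $\bar\psi_t^z(x)$ be the $P_z$-posterior mean of $\psi_u(x)$ given the learner's history before round $t$. Write $\mathbb E_x$ for the average over a fresh set $x$.

**Lemma 5.** *If $\kappa$ is small enough, then $\mathbb E_{P_z}\mathbb E_x[\bar\psi_t^z(x)^2]\le Cw^{-2}$ for all $z$ and $t$.*

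*Proof:* Draw $u'$ from the posterior using independent randomness. The quantity to bound equals $\mathbb E\,\mathbb E_x[\psi_u\psi_{u'}]$. By independence of the groups,

$$\mathbb E_x[\psi_u\psi_{u'}]=\prod_{k=1}^8(1-r)^{|u_k\cup u_k'|}\Big(1-(1-r)^{|u_k\cap u_k'|}\Big)\le\prod_{k=1}^8\min\{1,r|u_k\cap u_k'|\}.\tag{8}$$

*Step 1: a short list contains $u'$.* A gate becomes *heavy* at the end of the round in which it has been awake during $h=\lceil4rM\rceil$ plays of $s$. List the gates as they become heavy before round $t$, breaking ties in a fixed order. Then append the unlisted members of $u'$. Keep only the first $2H$ entries, where $H=\lceil d\sqrt w\rceil$.

If $H$ gates are heavy, then some $H$ gates and some $M$ rounds contain at least $4rMH$ awake gate–round pairs. For a fixed choice, Chernoff's bound gives probability at most $e^{(e-1)rMH-4rMH}\le e^{-2rMH}$. For large $w$, the number of choices is at most

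$$\binom{T_0}M\binom{16wd}H\le(ew)^Mw^H\le e^{rMH},$$

because $rH\ge2\ln(ew)$ and $rM\ge2\ln w$. So $H$ gates are heavy with probability at most $w^{-2}$.

The size $|u'|$ has the law of $|u|$, a binomial of mean at most $16d$. Hence $\Pr(|u'|\ge H)\le e^{32d-H}\le w^{-2}$. The list thus contains $u'$ except with probability $2w^{-2}$.

*Step 2: unsuspected entries.* Expose the history in time order, followed by $u'$. Expose whether each entry belongs to $u$ immediately after listing it. Call an entry *suspected* if, just before that exposure, its conditional probability of belonging to $u$ exceeds $w^{-3/4}$. Let $Y_1$ and $Y_2$ count the unsuspected and suspected entries that belong to $u$.

When the list contains $u'$, the right side of (8) is at most $r^8\binom{Y_1}8+rY_2$. To see this, note that removing the suspected entries changes a product of factors in $[0,1]$ by at most $rY_2$. What remains is at most $r^8$ times the number of ways to choose one unsuspected member of $u$ from each group. By successive conditioning,

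$$r^8\,\mathbb E\binom{Y_1}8\le(2rH)^8w^{-6}\le2^8w^{-2}.$$

*Step 3: suspected entries.* Fix a remaining gate $v$. Let $E$ be the event that it is listed and suspected, and put $a=\Pr(E\mid v\in u)$ and $b=\Pr(E\mid v\notin u)$. The definition of suspicion gives $\theta a\ge w^{-3/4}\Pr(E)\ge w^{-3/4}(1-\theta)b$. Hence $b\le2w^{-1/4}a$.

Stop the history when $v$ becomes heavy, or after round $t-1$ if that is earlier. The event $E$ is determined by this stopped history, by $u\setminus\{v\}$, and by the randomness used for $u'$. Given $u\setminus\{v\}$, let $\Lambda$ be the likelihood ratio of the stopped history between $v\in u$ and $v\notin u$.

Adding $v$ to $u$ changes $\psi_u(x)$ by at most $r$ if $v\notin x$, and by at most $2$ otherwise. The squared changes in the means of the observed signs therefore always sum to at most

$$\epsilon^2(Mr^2+4h)\le21\epsilon^2rM\le11\kappa\ln w .$$

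For signs with means $\mu_0,\mu_1\in[-1/2,1/2]$, the likelihood ratio is $1+\zeta$, where $|\zeta|\le2|\mu_1-\mu_0|$ and $\zeta$ is centered under $\mu_0$. Its 13th moment is thus at most $\exp(C(\mu_1-\mu_0)^2)$. Conditioning round by round gives $\mathbb E[\Lambda^{13}\mid v\notin u]\le w^{C\kappa}$, which is at most $w$ for small $\kappa$.

Hölder's inequality now yields $a^{13}\le wb^{12}\le2^{12}w^{-2}a^{12}$, so $a\le2^{12}w^{-2}$. Summing over the at most $16wd$ gates gives $r\,\mathbb EY_2\le2^{15}w^{-2}$. The three steps together prove the lemma. ∎

Let $P_0$ be the law in which all signs are fair, and let $P$ be the average of $P_z$ over $z$. The next proof uses the second-moment calculation familiar from spiked matrix models [17].

**Lemma 6.** *Every event $E$ in the learner's history satisfies $P(E)\le2\sqrt{P_0(E)}+C(\ln w)/w$.*

*Proof:* Put $\mathcal E_t^z=\epsilon^2\sum_{\tau\le t}\mathbb E_x[\bar\psi_\tau^z(x)^2]$, which is determined by the history before round $t$. Define

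$$\phi_t^z(x)=\epsilon\,\bar\psi_t^z(x)\,\mathbb 1\{\mathcal E_t^z\le d/4\}.$$

Let $y_t$ be the sign of $s$ in round $t$, whether observed or not. Define a law $Q_z$ by the density

$$Z_z=\prod_t\big(1+y_t\,\phi_t^z(x_t)\,\chi_{z,t}\big)$$

with respect to $P_0$. Under $P_z$, given the learner's history and the current draw of gates and literals, $y_t$ has mean $\epsilon\bar\psi_t^z(x_t)\chi_{z,t}$. So the history evolves identically under $P_z$ and $Q_z$ until the indicator vanishes. Lemma 5, Markov's inequality and $\epsilon^2T_0\le wd\ln w$ give

$$P_z(E)\le Q_z(E)+P_z\big(\mathcal E_{T_0}^z>d/4\big)\le Q_z(E)+C(\ln w)/w .$$

For two vectors $z,z'$, let $\rho=\langle z,z'\rangle/d$, so that $\mathbb E[\chi_z\chi_{z'}]=\rho^2$. Given the past, the $t$th factor of $Z_zZ_{z'}$ has $P_0$-mean

$$1+\rho^2\,\mathbb E_x[\phi_t^z\phi_t^{z'}]\le\exp\Big(\tfrac{\rho^2}2\,\mathbb E_x\big[(\phi_t^z)^2+(\phi_t^{z'})^2\big]\Big).$$

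The exponents always sum to at most $d\rho^2/4$. Hence $\mathbb E_{P_0}[Z_zZ_{z'}]\le e^{d\rho^2/4}$. For independent uniform $z,z'$ and a standard normal $\nu$,

$$\mathbb E\,e^{d\rho^2/4}=\mathbb E\,e^{\nu\rho\sqrt{d/2}}\le\mathbb E\,e^{\nu^2/4}=\sqrt2 .$$

The average of $Z_z$ over $z$ thus has second moment at most $\sqrt2$. The Cauchy–Schwarz inequality completes the proof. ∎

*The learner's gain.* Return to an arbitrary learner, and let $E_s$ be the event that it plays $s$ at least $M$ times in the phase. Switching to an awake literal after the $M$th play does not change the probability of $E_s$ under any of these laws, so Lemma 6 applies.

Under $P_0$, the original learner's history does not depend on which candidate is $s_i$, and at most $T_0/M\le\delta w$ of the events $E_s$ can occur. Average over $s_i$ and use Jensen's inequality. The expected number of plays of $s_i$ is at most

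$$M+T_0\big(2\sqrt\delta+C(\ln w)/w\big)\le3\sqrt\delta\,T_0$$

for large $w$. Each such play gains at most $\epsilon/2$ over the loss $1/2$ in conditional expectation, and other plays gain nothing.

*The ranking's gain.* Now remove all conditioning. In phase $i$, the ranking $\sigma^\star$ plays $s_i$ exactly when $x\cap u=\emptyset$, $\xi_1=z_{l_1}$ and $\xi_2=z_{l_2}$. In that case $\chi_z=1$. Otherwise it plays an arm of loss $1/2$. With $\mu=(1-r)^{|u_1|}$, its expected gain per round is

$$\frac\epsilon8\big(\mathbb E[\mu(1-\mu)]\big)^8 .$$

The size $|u_1|$ is binomial with parameters $2wd$ and $1/(2w)$. So $\mathbb E\mu\ge1-rd=1/2$ and $\mathbb E\mu^2\le e^{-d(2r-r^2)}\le e^{-3/4}$. The gain per round is therefore at least $c_1\epsilon$, where $c_1=40^{-8}/8$.

Choose $\delta=(c_1/3)^2$ and sum over the $w$ phases. Since $M\le2T_0/(\delta w)$,

$$\mathbb E\,\mathrm{Reg}_T(\sigma^\star)\ge\tfrac12c_1\epsilon wT_0\ge c\sqrt{Tw^2d\ln w}.$$

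Fixing hidden variables that attain this average gives an oblivious adversary and a fixed ranking. This proves (7). ∎
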